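\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\dom}{\bm{D}}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{An elementary proof of the spectral ISS small-gain theorem\\
for positive boundary control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
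We give a short proof of the spectral small-gain theorem of El~Gantouh, Zheng,
Zhu, and Li for the input-to-state stability (ISS) of boundary control systems
on Banach lattices. The setting is theirs: the uncoupled operator is densely
defined, resolvent positive, and has a resolvent bounded below on the positive
cone; the Dirichlet and coupling operators are positive; and the loop gain has
spectral radius below one at some frequency. We recover well-posedness, the
spectral characterization of exponential $L^p$-ISS for $1\le p\le\infty$, and
the explicit ISS estimate. The proof uses a single bound on the Dirichlet
operator of the coupled system, the Neumann series, and the Hille--Yosida
theorem. No perturbation or admissibility theorem is invoked, and no
extrapolation spaces are compared. The weak regularity assumption of the
original theorem is not needed. When it does hold, it improves the ISS gain.
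\end{abstract}

\noindent\emph{Key words:} boundary control systems, input-to-state stability,
small-gain conditions, positive operators, Dirichlet operators.

\section{Introduction}

Transport processes on networks, delay equations, and structured population
models share a common feature: what enters the domain through the boundary is
determined by the state, often through its boundary values, and by external
disturbances. Input-to-state stability (ISS), which goes back to Sontag
\cite{Sontag}, measures the effect of such disturbances. Small-gain theorems
deduce ISS of an interconnection from the strength of its couplings; see
\cite{MKG} for infinite interconnections. For linear systems and
$1\le p<\infty$, exponential $L^p$-ISS amounts to exponential stability of the
semigroup together with admissibility of the control operator \cite{JNPS}.
Neither property is easy to read off from the boundary conditions.

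Recently, El~Gantouh, Zheng, Zhu, and Li \cite{EZZL} obtained a spectral
criterion for systems $\dot z=\tilde Az$, $Gz=Pz+Ku$ on Banach lattices. Let
$A$ be the restriction of $\tilde A$ to $\ker G$, and let $D_\la$ be the
associated Dirichlet operator. Under positivity assumptions, a lower bound for
the resolvent of $A$ on the positive cone, the condition $r(PD_\la)<1$ for some
$\la>s(A)$, and a weak regularity assumption, they proved that the system is
well-posed, and that it is exponentially $L^p$-ISS exactly when $s(A)<0$ and
$r(PD_0)<1$. They also gave an explicit ISS estimate.

Their proof places the control operator in the extrapolation space of $A$,
whereas the dynamics are governed by a different generator $\calA$. Five lemmas
\cite[Lems.~4.1--4.5]{EZZL}, modeled on and partly referred to the work of
Weiss \cite{Weiss}, transfer the control operator from one extrapolation space
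to the other. Generation and stability are then imported from earlier theorems
on domain perturbations (reference~18 of \cite{EZZL}, which we know through its
use there). Admissibility is imported from \cite{ELLC}, where it relies on the
order of the extrapolation space. Related spectral criteria appear in
\cite{BBH}, in \cite[Prop.~3.3]{ELLC} for Desch--Schappacher perturbations, and
in \cite[Prop.~3.1]{EM} for two coupled subsystems. A related well-posedness
theorem is proved in \cite{EZZ} through the feedback theory of regular linear
systems.

We avoid these steps by working throughout with the boundary operator $G-P$.
Its Dirichlet operator is $\calD_\la=D_\la(\calI-PD_\la)^{-1}$, and the lower
resolvent bound shows in a few lines that
\begin{equation}\label{eq:idea}
 \|\calD_\la\|=O(1/\la)\qquad\text{as }\la\to+\infty .
\end{equation}
This one estimate does three jobs. It shows that $\calA$ is densely defined. It
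exhibits the boundary input as a limit of distributed inputs with uniformly
bounded input operators $\la\calD_\la$. Finally, its constant is the constant
in the ISS estimate.

The individual tools are known. Dirichlet operators and the use of a decay
condition like \eqref{eq:idea} go back to Greiner \cite{Greiner}, and the
resolvent formula for $\calA$ is standard; see \cite{GT,EZZL}. The verification
of the Hille--Yosida estimates is Arendt's argument \cite[Thm.~2.5]{Arendt} (see
also \cite{BD}), which we reproduce. The connection between \eqref{eq:idea} and
$L^1$-admissibility is known \cite{MBFH}, and regularizing the input by
$\la R(\la,\cdot)$ is a classical device \cite{Thieme}. In
\cite[Assumption~2.2]{EZZ}, the bound \eqref{eq:idea} for the uncoupled
operator $D_\la$ is a hypothesis, and it is combined with this regularization.
The reduction to step inputs also occurs in \cite[Thm.~2.1]{ELLC}. What we add
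is to derive \eqref{eq:idea} for the \emph{coupled} system from the lower
resolvent bound, and to base the whole proof on it.

This note makes two contributions:
\begin{itemize}
\item[(i)] We prove both main theorems of \cite{EZZL} from textbook facts,
under their assumptions (A1)--(A3) and without their regularity assumption
(A4).
\item[(ii)] We show that under (A1)--(A4), the ISS estimate holds for every
exponentially ISS system, with neither the restriction $\|PD_0\|<1$ nor the
factor $(1-\|PD_0\|)^{-1}$.
\end{itemize}

Section~\ref{sec:prelim} lists the facts that we use. The results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:app} contains a short example. We do not revisit the kinetic
network studied in \cite[Sect.~5]{EZZL}.

\medskip\noindent\textbf{Notation.}
We write $\calL(E,F)$ for the bounded operators from $E$ to $F$, $\calI$ for
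the identity, and $E_+$ for the positive cone of a Banach lattice $E$. The
domain, resolvent set, spectral bound, and resolvent of an operator $A$ are
$\dom(A)$, $\rho(A)$, $s(A)$, and $R(\la,A)$. The spectral radius is
$r(\cdot)$. Spectral notions on real spaces refer to the complexification. The
parameters $\la,\mu,\nu,\omega$ are real.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X\ne\{0\}$ and $Y$ are Banach lattices, and $U$ is a Banach space.

\subsection{Positive operators and semigroups}

An operator $A$ on $X$ is \emph{resolvent positive} if $R(\la,A)$ exists and is
positive for all large $\la$. We use the following standard facts.
\begin{itemize}
\item[\textbf{(F1)}] An everywhere defined positive linear map $S$ between
Banach lattices is bounded \cite[Thm.~II.5.3]{Schaefer}. Since
$|Sx|\le S|x|$, its norm can be computed on positive vectors. In particular,
$0\le S\le S'$ implies $\|S\|\le\|S'\|$.
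\item[\textbf{(F2)}] If $A$ is resolvent positive, then
$0\le R(\la,A)\le R(\mu,A)$ for all $\la\ge\mu>s(A)$
\cite[Prop.~3.11.2]{ABHN}.
\item[\textbf{(F3)}] (Hille--Yosida, \cite[Thm.~II.3.8]{EN}.) An operator $A$
generates a $C_0$-semigroup $T$ with $\|T(t)\|\le Ne^{\omega t}$ if and only if
it is densely defined, $(\omega,\infty)\subset\rho(A)$, and
$\|(\la-\omega)^nR(\la,A)^n\|\le N$ for all $\la>\omega$ and $n\ge1$. In this
case, $s(A)\le\omega$, and $\la R(\la,A)\to\calI$ strongly as $\la\to+\infty$.
\end{itemize}

\subsection{Boundary control systems}\label{sec:bcs}

Let $\tilde A:\dom(\tilde A)\subset X\to X$ and $\Gamma:\dom(\tilde A)\to Y$ be
linear, let $K\in\calL(U,Y)$, and consider
\begin{equation}\label{eq:BC}
 \dot z(t)=\tilde Az(t),\qquad \Gamma z(t)=Ku(t),\qquad z(0)=z_0 .
\end{equation}

\begin{definition}
Let $z_0\in X$ and $u\in L^1_{loc}(\R_+;U)$. A \emph{mild solution} of
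\eqref{eq:BC} is a function $z\in C(\R_+;X)$ such that, for all $t\ge0$, the
integral $Z(t):=\int_0^tz(s)\dd s$ lies in $\dom(\tilde A)$ and
\[
 z(t)-z_0=\tilde AZ(t),\qquad \Gamma Z(t)=\int_0^tKu(s)\dd s .
\]
The system is \emph{exponentially $L^p$-ISS} if there are $M,a,\varrho>0$ such
that, for all $z_0\in X$ and $u\in L^p(\R_+;U)$, it has a unique mild solution
and $\|z(t)\|\le Me^{-at}\|z_0\|+\varrho\|u\|_{L^p(\R_+;U)}$ for all $t\ge0$.
\end{definition}

We recall why this is the usual notion of solution. Let $\Gamma$ be onto,
$A_\Gamma:=\tilde A|_{\ker\Gamma}$, and $\la\in\rho(A_\Gamma)$. For $y\in Y$,
the problem $\tilde Ax=\la x$, $\Gamma x=y$ has exactly one solution
$x=:D^\Gamma_\la y$, namely $x=x'-R(\la,A_\Gamma)(\la-\tilde A)x'$ for any $x'$
with $\Gamma x'=y$. The map $D_\la^\Gamma$ is the \emph{Dirichlet operator}. It
satisfies
\begin{equation}\label{eq:hilbert}
 D^\Gamma_\mu=D^\Gamma_\la+(\la-\mu)R(\mu,A_\Gamma)D^\Gamma_\la,
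 \qquad \la,\mu\in\rho(A_\Gamma),
\end{equation}
because the right-hand side is annihilated by $\mu-\tilde A$ and is a right
inverse of $\Gamma$.

Suppose in addition that $D^\Gamma_\la$ is bounded and that $A_\Gamma$
generates a $C_0$-semigroup $T$. Let $T_{-1}$ be its extension to the
extrapolation space $X_{-1}$, with generator $A_{\Gamma,-1}:X\to X_{-1}$
\cite[Sect.~II.5]{EN}. By \eqref{eq:hilbert}, the control operator
$B_\Gamma:=(\la-A_{\Gamma,-1})D^\Gamma_\la\in\calL(Y,X_{-1})$ does not depend
on $\la$. For $x,f\in X$ and $y\in Y$,
\[
 \big(x\in\dom(\tilde A),\ \tilde Ax=f,\ \Gamma x=y\big)
 \iff x=R(\la,A_\Gamma)(\la x-f)+D^\Gamma_\la y
 \iff A_{\Gamma,-1}x+B_\Gamma y=f .
\]
Thus mild solutions are the $X$-continuous solutions of the integrated form of
$\dot z=A_{\Gamma,-1}z+B_\Gamma Ku$, $z(0)=z_0$. In $C(\R_+;X_{-1})$ this
equation has exactly one solution \cite[Prop.~3.1.16]{ABHN}, which is
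\begin{equation}\label{eq:voc}
 z(t)=T(t)z_0+\Phi_t(Ku),\qquad
 \Phi_tv:=\int_0^tT_{-1}(t-s)B_\Gamma v(s)\dd s .
\end{equation}
Hence a mild solution is unique, and it exists if and only if \eqref{eq:voc}
belongs to $C(\R_+;X)$.

\section{Problem statement and main results}\label{sec:main}

Let $G,P:\dom(\tilde A)\to Y$ be linear. We study \eqref{eq:BC} with
$\Gamma=G-P$, that is,
\begin{equation}\label{eq:sys}
 \dot z(t)=\tilde Az(t),\qquad Gz(t)=Pz(t)+Ku(t),\qquad z(0)=z_0 .
\end{equation}
Put $A:=\tilde A|_{\ker G}$, $\calA:=\tilde A|_{\ker(G-P)}$, and
$D_\la:=D^G_\la$. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $A$ is densely defined and resolvent positive, and there
are $\la_0>s(A)$ and $c>0$ with $\|R(\la_0,A)x\|\ge c\|x\|$ for all $x\in X_+$.
\item[\textbf{(A2)}] $G$ is onto, and $D_\la\ge0$ for all large $\la$.
\item[\textbf{(A3)}] $P$ maps $\dom(\tilde A)\cap X_+$ into $Y_+$, and
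$r(PD_{\la_1})<1$ for some $\la_1>s(A)$.
\end{itemize}
For $\mu>s(A)$, set
\[
 c_\mu:=\inf\{\|R(\mu,A)x\|:\ x\in X_+,\ \|x\|=1\}.
\]
Lemma~\ref{lem:decay} shows that $c_\mu>0$ and $D_\mu\ge0$. In particular,
$PD_\mu$ is bounded by (F1).

The first theorem concerns well-posedness and contains \cite[Thm.~3.1]{EZZL}.

\begin{theorem}\label{thm:wp}
Assume \textup{(A1)--(A3)}, and let $p\in[1,\infty]$. Then $\calA$ generates a
$C_0$-semigroup $\calT$ on $X$. For all $z_0\in X$ and
$u\in L^p_{loc}(\R_+;U)$, system \eqref{eq:sys} has a unique mild solution
$z\in C(\R_+;X)$. For each $\tau>0$ there is $C_{\tau,p}>0$, independent of
$z_0$ and $u$, such that
\[
 \|z(\tau)\|\le C_{\tau,p}\big(\|z_0\|+\|u\|_{L^p(0,\tau;U)}\big).
\]
\end{theorem}

The second is the small-gain theorem and contains \cite[Thm.~3.2]{EZZL}.

\begin{theorem}\label{thm:iss}
Assume \textup{(A1)--(A3)}, and let $p\in[1,\infty]$. System \eqref{eq:sys} is
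exponentially $L^p$-ISS if and only if
\begin{equation}\label{eq:sgc}
 s(A)<0\quad\text{and}\quad r(PD_0)<1 .
\end{equation}
If \eqref{eq:sgc} holds, there are $N,a>0$ with $\|\calT(t)\|\le Ne^{-at}$ for
all $t\ge0$. For any such $N,a$, and all $t\ge0$, $z_0\in X$, and
$u\in L^p(\R_+;U)$,
\begin{equation}\label{eq:iss}
 \|z(t)\|\le Ne^{-at}\|z_0\|
 +\gamma\,\|K\|\,\|D_0\|\,\check C_p\,\|u\|_{L^p(\R_+;U)},
\end{equation}
where $\gamma:=\|(\calI-PD_0)^{-1}\|$ and
\[
 \check C_1:=\frac N{c_0},\qquad
 \check C_p:=\frac N{c_0}\Big(\frac{p-1}{pa}\Big)^{\frac{p-1}p}\quad(1<p<\infty),
 \qquad \check C_\infty:=\frac N{ac_0}.
\]
If moreover $\|PD_0\|<1$, then $\gamma$ can be replaced by
$(1-\|PD_0\|)^{-1}$.
\end{theorem}

In \cite{EZZL}, both theorems are stated under one more assumption:
\begin{itemize}
\item[\textbf{(A4)}] $PD_\la y\to0$ weakly as $\la\to+\infty$, for every
$y\in Y$.
\end{itemize}
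Here it serves only to improve the gain.

\begin{corollary}\label{cor:gain}
If \textup{(A1)--(A4)} and \eqref{eq:sgc} hold, then \eqref{eq:iss} holds with
$\gamma$ replaced by $1$.
\end{corollary}

\begin{remark}
As printed in \cite{EZZL}, (A1) requires the lower bound for all
$\la\ge\la_0$ with the same constant $c$. This implies our (A1). Taken
literally it cannot hold on a nonzero space, because $A$ is then a generator
(take $P=0$ in Theorem~\ref{thm:wp}) and so $\|R(\la,A)\|\to0$. The proofs in
\cite{EZZL} let $c$ depend on $\la$, and our formulation covers this reading as
well. If $s(A)<0$ and the lower bound holds with a constant $c$ at some
$\la\ge0$, then $c\le c_0$ by (F2). Hence \eqref{eq:iss} also holds with $c$ in
place of $c_0$, which gives the estimate in \cite{EZZL}. That estimate is
understood under \eqref{eq:sgc}, as in its proof there.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

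Assumptions (A1)--(A3) are in force. We abbreviate $R_\la:=R(\la,A)$ and
$\calR_\la:=R(\la,\calA)$, and write $\calD_\la:=D_\la^{G-P}$ for the Dirichlet
operator of the coupled system.

\subsection{Proof of Theorem \ref{thm:wp}}

We start with the estimate on which the rest depends.

\begin{lemma}\label{lem:decay}
For $\la\ge\mu>s(A)$, we have $c_\mu>0$, $0\le D_\la\le D_\mu$, and
\begin{equation}\label{eq:decay}
 (\la-\mu)\|D_\la\|\le\|D_\mu\|/c_\mu .
\end{equation}
\end{lemma}

\begin{proof}
The identity $R_{\la_0}=(\calI+(\mu-\la_0)R_{\la_0})R_\mu$ and (A1) give
$c_\mu>0$. By \eqref{eq:hilbert}, $D_\mu=D_\la+(\la-\mu)R_\mu D_\la$, and
$R_\mu\ge0$ by (F2). Taking $\la$ large shows that $D_\mu\ge0$ for every
$\mu>s(A)$. Thus both summands are positive for every $\la\ge\mu$, and each is
dominated by $D_\mu$. For $y\in Y_+$, it follows that
\[
 c_\mu(\la-\mu)\|D_\la y\|\le\|(\la-\mu)R_\mu D_\la y\|\le\|D_\mu y\| .
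\]
Now (F1) gives \eqref{eq:decay}.
\end{proof}

The bound passes to the coupled system.

\begin{lemma}\label{lem:closed}
Let $\mu>s(A)$ and $r(PD_\mu)<1$. Then $G-P$ is onto,
$[\mu,\infty)\subset\rho(\calA)$, and for $\la\ge\mu$,
\begin{gather}
 \calD_\la=D_\la(\calI-PD_\la)^{-1}\ge0,\qquad
 \calR_\la=R_\la+\calD_\la PR_\la\ge R_\la\ge0,\label{eq:closed}\\
 (\la-\mu)\|\calD_\la\|\le
 b_\mu:=\|(\calI-PD_\mu)^{-1}\|\,\|D_\mu\|/c_\mu .\label{eq:closeddecay}
\end{gather}
\end{lemma}

\begin{proof}
Since $0\le PD_\la\le PD_\mu$, the Neumann series for $(\calI-PD_\la)^{-1}$
converges, and $0\le(\calI-PD_\la)^{-1}\le(\calI-PD_\mu)^{-1}$. The solutions
of $(\la-\tilde A)x=f$ are the vectors $x=R_\la f+D_\la w$ with $w\in Y$. For
these,
\[
 (G-P)x=(\calI-PD_\la)w-PR_\la f .
\]
So the problem $(\la-\tilde A)x=f$, $(G-P)x=y$ has exactly one solution, given
by $w=(\calI-PD_\la)^{-1}(y+PR_\la f)$. Taking $f=0$ and $y=0$ in turn gives
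\eqref{eq:closed}; the operators there are positive, hence bounded. Finally,
\eqref{eq:closeddecay} follows from \eqref{eq:decay}.
\end{proof}

Next we obtain the semigroup together with its growth rate.

\begin{lemma}\label{lem:gen}
Let $\mu>s(A)$ and $r(PD_\mu)<1$. Then $\calA$ generates a $C_0$-semigroup
$\calT$ with $\|\calT(t)\|\le Ne^{\omega t}$ for some $N>0$ and $\omega<\mu$.
\end{lemma}

\begin{proof}
For $x\in\dom(A)$, the vector $x+\calD_\la Px$ lies in
$\ker(G-P)=\dom(\calA)$. By \eqref{eq:closeddecay}, it tends to $x$ as
$\la\to+\infty$. Hence $\dom(\calA)$ is dense.

Choose $\omega<\mu$ with $(\mu-\omega)\|\calR_\mu\|<1$. For
$\nu\in[\omega,\mu]$, the Neumann series gives $\nu\in\rho(\calA)$ and
\[
 \calR_\nu=\sum_{k\ge0}(\mu-\nu)^k\calR_\mu^{k+1}\ge\calR_\mu\ge R_\mu .
\]
Thus $\calR_\la\ge0$ for all $\la\ge\omega$. Fix $\la>\omega$ and put
$Q:=(\la-\omega)\calR_\la\ge0$. The resolvent equation gives
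$\calR_\omega Q=\calR_\omega-\calR_\la\le\calR_\omega$. By induction,
$0\le R_\mu Q^n\le\calR_\omega Q^n\le\calR_\omega$ for all $n$. Therefore
\[
 c_\mu\|Q^nx\|\le\|R_\mu Q^nx\|\le\|\calR_\omega x\|,\qquad x\in X_+ .
\]
So $\|Q^n\|\le N:=\|\calR_\omega\|/c_\mu$, and (F3) applies.
\end{proof}

By (A3), these lemmas apply with $\mu=\la_1$. Hence Section~\ref{sec:bcs}
applies with $\Gamma=G-P$. Let $\calB:=(\la-\calA_{-1})\calD_\la$, and let
$\Phi_t$ be the input map in \eqref{eq:voc}, formed with $\calT_{-1}$ and
$\calB$.

\begin{lemma}\label{lem:input}
Suppose that $\|\calT(t)\|\le Ne^{\omega t}$ for $t\ge0$, and that
$\limsup_{\la\to+\infty}\|\la\calD_\la y\|\le b\|y\|$ for $y\in Y$. Then, for
every $v\in L^1_{loc}(\R_+;Y)$, the map $t\mapsto\Phi_tv$ belongs to
$C(\R_+;X)$, and
\begin{equation}\label{eq:input}
 \|\Phi_tv\|\le Nb\int_0^te^{\omega(t-s)}\|v(s)\|\dd s,\qquad t\ge0 .
\end{equation}
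\end{lemma}

\begin{proof}
For $v=\mathbf 1_{[\sigma,\infty)}y$, put $x:=\calD_{\la_1}y$ and
$h:=\max\{t-\sigma,0\}$. Then
\[
 \Phi_tv=(\la_1-\calA)\int_0^h\calT(s)x\dd s
 =\la_1\int_0^h\calT(s)x\dd s+x-\calT(h)x ,
\]
which is continuous in $t$ with values in $X$. By linearity, the same is true
for every step function $v$. For such $v$, (F3) and
$R(\la,\calA_{-1})\calB=\calD_\la$ give
\[
 \Phi_tv=\lim_{\la\to+\infty}\la\calR_\la\Phi_tv
 =\lim_{\la\to+\infty}\int_0^t\calT(t-s)\,\la\calD_\la v(s)\dd s
 \quad\text{in }X .
\]
As $v$ takes finitely many values, \eqref{eq:input} follows.

For general $v$ and $\tau>0$, choose step functions $v_n\to v$ in
$L^1(0,\tau;Y)$. By \eqref{eq:input}, the functions $t\mapsto\Phi_tv_n$ form a
Cauchy sequence in $C([0,\tau];X)$. They converge pointwise to $\Phi_tv$ in
$X_{-1}$, so both assertions pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
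Take $N,\omega$ from Lemma~\ref{lem:gen} with $\mu=\la_1$. By
\eqref{eq:closeddecay}, Lemma~\ref{lem:input} applies with $b=b_{\la_1}$. So
\eqref{eq:voc} is continuous in $X$ and is the unique mild solution. H\"older's
inequality gives the estimate with
$C_{\tau,p}=Ne^{|\omega|\tau}\max\{1,\,b\|K\|\tau^{1-1/p}\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iss}}

\begin{proof}[Proof of Theorem \ref{thm:iss}]
\emph{Sufficiency and the estimate.} Under \eqref{eq:sgc}, we may take $\mu=0$
in Lemmas~\ref{lem:closed} and~\ref{lem:gen}. The latter provides $N,a>0$ with
$\|\calT(t)\|\le Ne^{-at}$. For any such $N,a$, Lemma~\ref{lem:input} with
$b=b_0=\gamma\|D_0\|/c_0$ gives
\[
 \|z(t)\|\le Ne^{-at}\|z_0\|
 +\gamma\|K\|\,\|D_0\|\,\frac N{c_0}\int_0^te^{-a(t-s)}\|u(s)\|\dd s .
\]
H\"older's inequality yields \eqref{eq:iss}. If $\|PD_0\|<1$, the Neumann
series gives $\gamma\le(1-\|PD_0\|)^{-1}$.

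\emph{Necessity.} Taking $u=0$ gives $\|\calT(t)\|\le Me^{-at}$ with $a>0$. For
all large $\la$, \eqref{eq:closed} and (F3) imply
\[
 \|R_\la^n\|\le\|\calR_\la^n\|\le M(\la+a)^{-n},\qquad n\ge1 .
\]
By the Neumann series, $\rho(A)$ contains the open disc with center $\la$ and
radius $\la+a$. These discs cover the half-plane
$\{\operatorname{Re}\zeta>-a\}$, so $s(A)\le-a<0$.

The operator $\calA$ is resolvent positive and $s(\calA)<0$, so $\calR_0\ge0$
by (F2). By \eqref{eq:hilbert} with $\la$ large,
$\calD_0=\calD_\la+\la\calR_0\calD_\la\ge0$. Put
\[
 H:=PD_0\ge0,\qquad S:=G\calD_0=\calI+P\calD_0\ge0 .
\]
Since $\calD_0$ maps into $\ker\tilde A$, we have $\calD_0=D_0S$, and hence
$S=\calI+HS$. Iterating gives $\sum_{k=0}^nH^k\le S$ for all $n$. It is well
known that this forces $r(H)<1$. Indeed,
\[
 0\le(n+1)H^n\le\Big(\sum_{k=0}^nH^k\Big)^2\le S^2 ,
\]
so $\|H^n\|\le\|S\|^2/(n+1)<1$ for large $n$.
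\end{proof}

This completes the proof of both theorems. We now turn to the role of (A4).

\begin{proof}[Proof of Corollary \ref{cor:gain}]
We first show that $\|PD_\la y\|\to0$; this is the Dini argument also used in
\cite{EZZL}. Let $y\in Y_+$ and $\varepsilon>0$. By (A4) and Mazur's lemma,
some convex combination of finitely many vectors $PD_{\mu_j}y$, with
$\mu_j>s(A)$, has norm less than $\varepsilon$. It dominates $PD_\la y\ge0$
for $\la\ge\max_j\mu_j$. This proves the claim on $Y_+$, and hence on $Y$. By
\eqref{eq:closed} and \eqref{eq:closeddecay}, as $\la\to+\infty$,
\begin{equation}\label{eq:same}
 \|\la\calD_\la y-\la D_\la y\|=\|\la\calD_\la PD_\la y\|\to0,\qquad y\in Y .
\end{equation}
Together with \eqref{eq:decay} for $\mu=0$, this allows $b=\|D_0\|/c_0$ in
Lemma~\ref{lem:input}. The proof of \eqref{eq:iss} then gives the result.
\end{proof}

\begin{remark}
Under (A1)--(A4), our solution is the one constructed in \cite{EZZL}. That
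solution is given by \eqref{eq:voc}, with the control operator applied to $y$
defined as the limit of $\la D_\la y$ in the extrapolation space of $\calA$.
In that space, $\la\calD_\la y=\la R(\la,\calA_{-1})\calB y\to\calB y$. By
\eqref{eq:same}, whose proof does not use \eqref{eq:sgc}, the two control
operators coincide.
\end{remark}

\section{Application: a renewal equation with direct feedback}\label{sec:app}

The following variant of the example in \cite[Sect.~4]{ELLC} shows that
omitting (A4) admits further systems. Let $q>0$, $0\le\kappa<1$, and
$0\le\beta\in L^\infty(\R_+)$. Consider
\[
 \partial_tz=-\partial_xz-qz\quad(x>0),\qquad
 z(t,0)=\kappa z(t,0)+\int_0^\infty\beta(x)z(t,x)\dd x+u(t).
\]
Take $X=L^1(\R_+)$, $Y=U=\R$, $K=1$, $\tilde Af=-f'-qf$ on $W^{1,1}(\R_+)$,
$Gf=f(0)$, and $Pf=\kappa f(0)+\int_0^\infty\beta f$. Then $A$ generates the
right shift multiplied by $e^{-qt}$, so $s(A)=-q$. For $\la>-q$,
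\[
 c_\la=\frac1{\la+q},\qquad (D_\la y)(x)=e^{-(\la+q)x}y,\qquad
 PD_\la=\kappa+\int_0^\infty\beta(x)e^{-(\la+q)x}\dd x .
\]
Thus (A1)--(A3) hold, while (A4) holds only for $\kappa=0$. By
Theorem~\ref{thm:iss}, the system is exponentially $L^p$-ISS if and only if
$\kappa+\int_0^\infty\beta(x)e^{-qx}\dd x<1$.

For $\beta=0$, we have $\calA=A$ and may take $N=1$ and $a=q$. The gain in
\eqref{eq:iss} for $p=\infty$ is then $1/(q(1-\kappa))$. For $z_0=0$ and
$u\equiv1$, the solution satisfies $\|z(t)\|=(1-e^{-qt})/(q(1-\kappa))$. So
this gain is optimal, and (A4) cannot be omitted from
Corollary~\ref{cor:gain}.

\end{document}
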